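# An Adaptive Search for Large Normalized Increments and Its Optimal Rate under the Wiener Measure

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how large a normalized increment $|f(t)-f(s)|/\sqrt{t-s}$ of a Wiener process can be found with $n$ adaptively chosen function evaluations. The square of the best attainable value is $2\log n+5\log\log n+O_P(1)$, even if arbitrary linear functionals may be observed. The coefficient 5 becomes 3 if $s$ and $t$ must at some time be neighboring evaluation points, and 1 if in addition the algorithm only bisects. We describe algorithms that attain these rates and prove the corresponding integral tests.

**Keywords:** optimization, adaptive information, Wiener process, modulus of continuity.

## 1. Introduction

The analysis of an optimization algorithm under the Wiener measure usually requires a bound on the roughness of the data that the algorithm collects. Calvin (2011) measures roughness by $W_n$, the largest normalized increment over all subintervals formed in the first $n$ steps. His proof that the minimum can be approximated with error $\exp(-c\sqrt n)$ is carried out on the event $\{W_n\le 2\sqrt{\log n}\}$. Statistics of the same form serve in global optimization as estimates of an unknown Hölder constant (Strongin and Sergeyev, 2000).

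Calvin estimates the probability of this event by a comparison inequality for Gaussian vectors. Calvin, Hefter and Herzwurm (2017, Remark 4) observed that increments over adaptively chosen intervals are not jointly Gaussian. Their replacement argument applies to bisection algorithms and gives $W_n\le(2+\sqrt2+o(1))\sqrt{\log n}$, which is the best bound we know of for adaptive points. For equally spaced points the largest normalized increment is asymptotic to $\sqrt{2\log n}$, and its limit law is known (Siegmund and Venkatraman, 1995; Kabluchko, 2007). Adaptivity gives an exponential speedup in the search for the minimum (see also Grill, Valko and Munos, 2018), so it is not obvious that the fixed grid is a good guide.

In this paper we ask how rough an algorithm can make a Wiener path look. We prove tail bounds that hold for all algorithms, and construct a search whose performance matches them up to a constant factor in the number of evaluations. The results are algorithmic counterparts of Lévy's modulus of continuity and of the integral test of Chung, Erdős and Sirao (1959). Limits on adaptive search have been obtained in other Gaussian models, for a planted sparse signal by Arias-Castro, Candès and Davenport (2013) and for the continuous random energy model by Addario-Berry and Maillard (2020).

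Let $f$ be a standard Wiener process on $[0,1]$. For an interval $J=[s,t]$ of length $|J|>0$ put
$$X(J)=\frac{f(t)-f(s)}{\sqrt{t-s}}.$$
An *algorithm* chooses distinct points $t_1,t_2,\ldots\in(0,1]$, each a Borel function of the values already observed. It is *nonadaptive* if the points are constants. It is a *bisection algorithm* if $t_1=1$ and each later point is the midpoint of two neighboring earlier points, where $t_0=0$. Our upper bounds extend to randomized algorithms by conditioning on the random seed.

Let $\mathcal P_k$ be the set of $k$ subintervals between neighboring points of $\{t_0,\ldots,t_k\}$. We study Calvin's statistic and its version for all pairs of points,
$$W_n=\max_{k\le n}\max_{J\in\mathcal P_k}|X(J)|,\qquad W_n^*=\max_{0\le i,j\le n,\ t_i<t_j}|X([t_i,t_j])|.$$
The symbol $O_P(1)$ denotes a sequence that is bounded in probability.

Section 2 presents the search and the main results. The proofs are in Section 3.

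## 2. The Algorithm

The algorithm starts with $t_1=1$ and proceeds in stages $k=1,2,\ldots$. Stage $k$ works in the interval $Q_k=[2^{-k},2^{1-k}]$. Let $m=m_k$ be the largest integer $m\ge2$ with $32\cdot2^m\le\log k$, and let $m=2$ if there is none. The numerical constants are chosen for ease of proof.

A dyadic interval $I\subset Q_k$ has *depth* $j$ if $|I|=2^{-j}|Q_k|$. We call it *steep* if
$$X(I)\ge b_j\equiv2^{1+j/2}.$$
Stage $k$ has three steps.

1. Evaluate $f$ at $2^{-k}$, which forms the subinterval $Q_k$.
2. For $j=0,\ldots,m-1$ in turn, bisect each current subinterval of $Q_k$ that has depth $j$ and is steep.
3. For each current subinterval $I=[a,b]$ of $Q_k$ that has depth $m$ and is steep, evaluate $f$ at $a+\tau,a+2\tau,\ldots,b-\tau$, where $\tau=2^{-m}|I|$.

The order of the evaluations in step 3 matters for $W_n$. The *bisection version* reaches the points by repeated halving of $I$, and so is a bisection algorithm. The *sweep version* visits them from right to left.

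Our results are expressed through the following exponents $\kappa$.

| Statistic | Nonadaptive algorithms | Bisection algorithms | All algorithms |
|---|---|---|---|
| $W_n$ | $-1$ | $1$ | $3$ |
| $W_n^*$ | $1$ | $5$ | $5$ |

In Theorems 1–3 we fix an entry $\kappa$ of the table. We write $Y_n$ for the statistic of its row, and "the class" means the algorithms of its column.

**Theorem 1.** *There is an absolute constant $C$ such that for every algorithm in the class, all $n\ge1$ and all $x\ge1$,*
$$P(Y_n\ge x)\le C\,n\,x^{\kappa}e^{-x^2/2}.$$
*The bound with $\kappa=5$ also holds for $P(|X(\hat J)|\ge x)$, where $\hat J\subset[0,1]$ is any interval selected after observing $n$ adaptively chosen continuous linear functionals of $f$.*

**Theorem 2.** *The class contains an algorithm for which*
$$Y_n^2=2\log n+\kappa\log\log n+O_P(1).$$
*For the three columns one may take, respectively, the points $1,\frac12,\frac14,\frac34,\frac18,\ldots$, the bisection version, and the sweep version.*

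Consequently, as $x\to\infty$, the number of evaluations needed to achieve $Y_n\ge x$ with probability $1/2$ is of exact order $x^{-\kappa}e^{x^2/2}$.

**Theorem 3.** *Let the entry lie in one of the last two columns, and let $1\le x_1\le x_2\le\cdots$. If*
$$\sum_n x_n^{\kappa}e^{-x_n^2/2}<\infty,$$
*then for every algorithm in the class, almost surely $Y_n<x_n$ for all large $n$. If the series diverges, then for the algorithm of Theorem 2, almost surely $Y_n\ge x_n$ infinitely often.*

Thus adaptivity cannot increase the leading term $\sqrt{2\log n}$. It can decrease it, by a factor of exactly $\sqrt2$.

**Theorem 4.** *For every algorithm, almost surely*
$$1\le\liminf_{n\to\infty}\frac{W_n}{\sqrt{\log n}}\le\limsup_{n\to\infty}\frac{W_n}{\sqrt{\log n}}\le\sqrt2 .$$
*Each of $1$ and $\sqrt2$ is the almost sure limit for some bisection algorithm.*

The exponents have a simple interpretation. The normal tail contributes $x^{-1}$. A normalized increment of size $x$ leaves a visible trace on an interval about $x^2$ times as long, so one evaluation can screen about $x^2$ candidates. Each endpoint that can then be adjusted contributes another $x^2$. The search adjusts no endpoint for $\kappa=1$, one for $\kappa=3$, and both for $\kappa=5$.

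For comparison, the squared supremum of $X(J)$ over all intervals of length at least $1/N$ is $2\log N+3\log\log N+O_P(1)$ (Kabluchko, 2007, Theorem 1.6). So $n$ adaptive evaluations are worth as much as inspecting every interval of length at least $1/(n\log n)$.

Theorem 1 shows that the event $\{W_n\le2\sqrt{\log n}\}$ of Calvin (2011) has probability tending to 1 for every algorithm. By Theorem 2, however, the tail bound obtained by treating the increments as standard normal can fail by an unbounded factor, even under bisection. For bisection algorithms and fixed $\lambda$, Theorem 1 gives
$$P\big(W_n>\sqrt{\lambda\log(n)/4}\big)=O\big(n^{1-\lambda/8}\sqrt{\log n}\big),$$
which improves the bound $7n^{1-\lambda/72}$ of Calvin, Hefter and Herzwurm (2017, Lemma 8). We do not identify the best constants in Theorem 1, or the exact growth of $W_n$ under Calvin's minimization algorithm.

## 3. Growth Rates

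Throughout, $c$ and $C$ are positive absolute constants that may change from line to line. Let $\bar\Phi$ be the standard normal tail function. We use that $\bar\Phi(x)e^{x^2/2}$ decreases on $[0,\infty)$ from the value $1/2$, and lies between $c/x$ and $C/x$ for $x\ge1$.

For $h$ of bounded variation let $\xi(h)=\int_0^1h\,df$, a pathwise Stieltjes integral. Every continuous linear functional of $f$ has this form. In particular $f(t)=\xi(1_{[0,t]})$ and $X(J)=\xi(u_J)$, where $u_J=|J|^{-1/2}1_J$. Norms and inner products are those of $L^2[0,1]$.

Suppose that $\xi(h_1),\xi(h_2),\ldots$ are observed, with each $h_k$ chosen measurably from the earlier observations. Let $\mathcal F_k$ be the $\sigma$-algebra generated by the first $k$ observations. Let $\Pi_k$ be the orthogonal projection onto the span of $h_1,\ldots,h_k$, and note that $\Pi_{k+1}$ is $\mathcal F_k$-measurable. Conditional laws are the same as if the functionals had been fixed in advance (Traub, Wasilkowski and Woźniakowski, 1988, Chapter 6). That is, for $\mathcal F_k$-measurable $v$,
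$$\xi(v)\mid\mathcal F_k\ \sim\ \mathcal N\big(\xi(\Pi_kv),\ \|v\|^2-\|\Pi_kv\|^2\big).\tag{1}$$

For function evaluations this has the following consequence. If $t_k$ divides $J\in\mathcal P_{k-1}$ into $J'$ and $J''$, with $|J'|=r|J|$, then
$$X(J')=\sqrt r\,X(J)+\sqrt{1-r}\,Z_k,\qquad X(J'')=\sqrt{1-r}\,X(J)-\sqrt r\,Z_k,\tag{2}$$
where $Z_k$ is standard normal and independent of $\mathcal F_{k-1}$. If $t_k$ lies to the right of all earlier points, let $Z_k$ be the normalized increment of the new subinterval. Then $Z_1,Z_2,\ldots$ are independent standard normal variables.

We start with Theorem 1. By enlarging $C$, it suffices to treat $x\ge23$. For a nonadaptive algorithm $W_n$ is the largest absolute value of at most $2n-1$ standard normal variables, which gives $\kappa=-1$. For general algorithms we control $W_n$ with a supermartingale. For $u\ge0$ define
$$A(u)=\sqrt e+\int_1^ue^{s^2/2}\,ds,\qquad H(u)=(u^2-1)A(u)-ue^{u^2/2},\qquad V(u)=H(u)+\sqrt e.$$

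**Lemma 1.** *For every algorithm and every $x>1$,*
$$P(W_n\ge x)\le\frac{\sqrt e\,n}{V(x)}.$$
*Moreover, $V(x)\sim2x^{-3}e^{x^2/2}$ as $x\to\infty$.*

*Proof.* Differentiation gives $H'=2uA-2e^{u^2/2}$ and $H''=2A>0$. Hence
$$H''-uH'+2H=0,\qquad H'(0)=-2,\qquad H'(1)=0,\qquad H(1)=-\sqrt e.$$
So $V\ge0$, and $V$ is strictly increasing on $[1,\infty)$. Since $V'''=2e^{u^2/2}$, l'Hôpital's rule gives the asymptotic formula.

Let $U$ be the Ornstein–Uhlenbeck process with generator $d^2/du^2-u\,d/du$ and $U_0=a$. By the Itô–Tanaka formula and the differential equation for $H$, the process $e^{2t}H(|U_t|)$ is a local martingale plus a local time term at 0. That term is nonincreasing because $H'(0)<0$. The process is bounded below on bounded time intervals, so it is a supermartingale. Taking $r=e^{-2t}$, we obtain for a standard normal $Z$
$$E\,H\big(|\sqrt r\,a+\sqrt{1-r}\,Z|\big)\le rH(|a|),\qquad 0<r\le1.\tag{3}$$
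Letting $r\downarrow0$, Fatou's lemma gives $EH(|Z|)\le0$.

Set $S_k=\sum_{J\in\mathcal P_k}V(|X(J)|)$ and $S_0=0$. By (2) and (3), splitting a subinterval does not increase $\sum_JH(|X(J)|)$ in conditional mean. Neither does adding a subinterval on the right. Each step increases the number of subintervals by one, so
$$E(S_{k+1}\mid\mathcal F_k)\le S_k+\sqrt e.$$
Thus $S_k+(n-k)\sqrt e$, $0\le k\le n$, is a nonnegative supermartingale starting at $n\sqrt e$. On $\{W_n\ge x\}$ it reaches the level $V(x)$, and the maximal inequality finishes the proof. ∎

This establishes the entry $\kappa=3$. The other adaptive entries rest on a union bound for adaptively selected vectors. The idea is to follow each candidate until just before a fraction $x^{-2}$ of its variance has been revealed.

**Lemma 2.** *Let $(v_\alpha)$ be a countable family of step functions of norm 1. Suppose that for every orthogonal projection $\Pi$ of rank at most $n+1$,*
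$$\#\{\alpha:\|\Pi v_\alpha\|^2>\eta\}\le N/\eta\qquad\text{for all }\eta>0.\tag{4}$$
*If $\hat\alpha$ is $\mathcal F_n$-measurable and $x\ge2$, then*
$$P\big(|\xi(v_{\hat\alpha})|\ge x\big)\le29\,N\,x\,e^{-x^2/2}.$$

*Proof.* Make one more observation, with $h_{n+1}=v_{\hat\alpha}$. Fix $\alpha$, and for $0\le k\le n+1$ put
$$\mu_k=x\,\xi(\Pi_kv_\alpha),\qquad q_k=x^2\|\Pi_kv_\alpha\|^2.$$
By (1), given $\mathcal F_k$ the increment $\mu_{k+1}-\mu_k$ is centered normal with variance $q_{k+1}-q_k$. Therefore $e^{-q_k/2}\cosh\mu_k$ and $\mu_k^2-q_k$ are martingales.

Let $\sigma$ be the last $k\le n+1$ with $q_k\le1$. This is a stopping time, since $q_k$ is nondecreasing and $q_{k+1}$ is $\mathcal F_k$-measurable. If $\hat\alpha=\alpha$, then $q_{n+1}=x^2>1$, and so $\sigma\le n$. Write $\mu=\mu_\sigma$ and $q=q_\sigma$.

Given $\mathcal F_\sigma$, the variable $\xi(v_\alpha)$ is normal with mean $\mu/x$ and variance $s^2=1-q/x^2\ge3/4$. Completing the square shows that its density at $y$ is at most
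$$\frac1{s\sqrt{2\pi}}\exp\big(-xy+\mu+x^2s^2/2\big).$$
We integrate over $y\ge x$ and treat the lower tail symmetrically. Since $2/(s\sqrt{2\pi})<1$,
$$P\big(\hat\alpha=\alpha,\ |\xi(v_\alpha)|\ge x\big)\le x^{-1}e^{-x^2/2}\,E\big(1_{\{\sigma\le n\}}\cosh\mu\big).\tag{5}$$

We bound the expectation by an inequality of Burkholder–Davis–Gundy type. Let $R=\cosh\mu-1-\mu^2/2$, so that $R\ge\mu^4/24$. Using $0\le q\le1$ and $q\mu^2/4\le\mu^4/96+3q^2/2$, we have
$$\begin{aligned}
e^{-q/2}\cosh\mu-1-\frac{\mu^2-q}2&=e^{-q/2}R+\Big(e^{-q/2}-1+\frac q2\Big)-\big(1-e^{-q/2}\big)\frac{\mu^2}2\\
&\ge\frac R2-\frac{q\mu^2}4\ \ge\ \frac R4-\frac{3q^2}2.
\end{aligned}$$
The left side has mean zero by optional stopping, so $ER\le6Eq^2$. Also $\mu^2/2\le3/2+\mu^4/24$, whence $\cosh\mu\le5/2+2R$. It follows that
$$E\big(1_{\{\sigma\le n\}}\cosh\mu\big)\le\frac52P(q_{n+1}>1)+12Eq^2\le\frac{29}2E\min(q_{n+1},1)^2.\tag{6}$$

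Finally, by (4), every realization satisfies
$$\sum_\alpha\min\big(x^2\|\Pi_{n+1}v_\alpha\|^2,1\big)^2=\int_0^12u\,\#\{\alpha:x^2\|\Pi_{n+1}v_\alpha\|^2>u\}\,du\le2Nx^2.$$
Summing (5) over $\alpha$ and using (6) proves the lemma. ∎

For an orthonormal family, (4) follows from Bessel's inequality. For the family of all dyadic $u_J$, the sum $\sum_J\|\Pi u_J\|^2$ diverges whenever $\Pi\ne0$, but (4) still holds. We prove this by counting intervals with a maximal function, a device from adaptive approximation (DeVore, 1998). For a dyadic interval $D=[a,a+|D|]\subset[0,1]$, let $D^+=[a,a+2|D|]$.

**Lemma 3.** *Suppose that each $v_\alpha$ is assigned to a dyadic interval $D$ such that*
$$|v_\alpha|\le B|D|^{-1/2}1_{D^+},$$
*and that at most $M$ indices are assigned to each $D$. Then (4) holds with $N=CMB^2n$.*

*Proof.* Let $(e_i)$ be an orthonormal basis of the range of $\Pi$. Put $G=(\sum_ie_i^2)^{1/2}$ on $[0,1]$ and $G=0$ elsewhere, so that $\int G^2\le n+1$. Let $G^*(t)$ be the supremum of the averages of $G$ over intervals containing $t$. The Hardy–Littlewood maximal inequality gives $\int(G^*)^2\le Cn$.

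If $v_\alpha$ is assigned to $D$, then for every $t\in D$,
$$\|\Pi v_\alpha\|\le\int|v_\alpha|\,G\le2B|D|^{1/2}G^*(t).$$
Let $\mathcal D$ be the set of $D$ to which some $v_\alpha$ with $\|\Pi v_\alpha\|^2>\eta$ is assigned. For $t\in D\in\mathcal D$ we have $|D|^{-1}<4B^2G^*(t)^2/\eta$. Almost every $t$ lies in just one dyadic interval of each length. Summing a geometric series,
$$\#\mathcal D=\int_0^1\sum_{D\in\mathcal D:\,t\in D}|D|^{-1}\,dt\le\frac{8B^2}\eta\int(G^*)^2\le\frac{CB^2n}\eta .$$
Multiplication by $M$ gives (4). ∎

A bisection algorithm forms only dyadic subintervals. Apply Lemmas 2 and 3 to the family $(u_D)$, with $M=B=1$ and with $\hat\alpha$ an interval that attains $W_n$. This establishes the entry $\kappa=1$ in the first row.

To handle arbitrary intervals we use a chaining argument in which every link is a unit vector. Fix $x\ge23$, and let $\delta$ be the power of 2 with $1/(2x^2)<\delta\le1/x^2$. Given $J=[s,t]\subset[0,1]$, let $D=[a,a+|D|]$ be the dyadic interval with $|J|\le|D|<2|J|$ and $a\le s<a+|D|$. For $l\ge0$, let $J_l$ be the smallest interval containing $J$ whose endpoints are multiples of $4^{-l}\delta|D|$. Then
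$$J\subset J_{l+1}\subset J_l\subset D^+\cap[0,1],\qquad|J_l|\le(1+4^{1-l}\delta)|J|.\tag{7}$$

**Lemma 4.** *There are step functions $v_l(J)$ of norm 1, and numbers $\gamma_l$ not depending on $J$, with the following properties for $l\ge0$.*

*(i) The function $v_l(J)$ is determined by $(D,J_l)$, and $|v_l(J)|\le C2^l|D|^{-1/2}1_{D^+}$.*

*(ii) We have $x/2\le\gamma_l\le(l+1)x$ and $e^{-\gamma_l^2/2}\le C\,100^{-l}e^{-x^2/2}$.*

*(iii) If $|X(J)|\ge x$, then $|\xi(v_l(J))|\ge\gamma_l$ for some $l$.*

*Proof.* Define
$$w_0=u_{J_0},\qquad w_l=u_{J_0}+2^{l+1}\big(u_{J_l}-u_{J_{l-1}}\big),\quad l\ge1.$$
For nested intervals $I\subset I'$ we have $\langle u_I,u_{I'}\rangle=\sqrt{|I|/|I'|}$. Hence $\langle u_{J_0},u_{J_l}-u_{J_{l-1}}\rangle\le0$, and by (7),
$$4^{l+1}\|u_{J_l}-u_{J_{l-1}}\|^2\le2\cdot4^{l+1}\Big(1-\frac{|J|}{|J_{l-1}|}\Big)\le\frac{128}{x^2}<\frac14.$$
Therefore $1/2\le\|w_l\|\le\sqrt\theta$, where $\theta=1+128/x^2<5/4$. Set
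$$v_l(J)=\frac{w_l}{\|w_l\|},\qquad\gamma_l=\frac{x+6(l-1)/x}{\sqrt\theta}.$$

The grids are nested, so $(D,J_l)$ determines $J_0,\ldots,J_{l-1}$. Together with $|J_l|>|D|/2$, this gives (i). The first assertion of (ii) is immediate. The second follows from $e^{4.8}>100$ and
$$\gamma_l^2\ge\frac{x^2+12(l-1)}\theta\ge x^2-140+9.6\,l.$$

By continuity of $f$ we have $X(J_l)\to X(J)$, and telescoping gives
$$X(J)=\sum_{l\ge0}2^{-l-1}\xi(w_l).$$
If $|\xi(v_l(J))|<\gamma_l$ for every $l$, then
$$|X(J)|<\sum_{l\ge0}2^{-l-1}\big(x+6(l-1)/x\big)=x.$$
This proves (iii). ∎

For fixed $l$ and $D$ there are at most $C16^lx^4$ possible intervals $J_l$. By Lemma 3, the family of all $v_l(J)$, indexed by $(D,J_l)$, satisfies (4) with $N=C64^lx^4n$. Let $\hat J$ be any $\mathcal F_n$-measurable interval. Applying Lemma 2 for each $l$, we obtain from Lemma 4
$$P\big(|X(\hat J)|\ge x\big)\le\sum_{l\ge0}C\,64^lx^4n\,\gamma_le^{-\gamma_l^2/2}\le Cn\,x^5e^{-x^2/2}\sum_{l\ge0}(l+1)(0.64)^l.$$
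This proves the assertion about linear functionals, and with it both entries $\kappa=5$.

It remains to bound $W_n^*$ for nonadaptive algorithms. The following count is a one-dimensional form of the bound on well-separated pairs of Callahan and Kosaraju (1995).

**Lemma 5.** *As $J$ ranges over the intervals with endpoints in a fixed set of $n+1$ points, $(D,J_l)$ takes at most $C4^lx^2n$ values.*

*Proof.* Put $\epsilon=4^{-l}\delta$. The *cells of order $i$* are the intervals $[k2^{-i},(k+1)2^{-i})$. Call a point of the set a *leader of order $i$* if it is the leftmost point of the set in its cell of order $i$. Each point $p$ is a leader of exactly the orders $i\ge i(p)$, for some $i(p)\ge0$.

Given $J=[s,t]$, define $i$ by $2^{-i}=\epsilon|D|$. Let $p$ and $p'$ be the leaders of order $i$ in the cells of $s$ and $t$. Then
$$|D|/4<p'-p<2|D|.$$
So $(p,p')$ leaves at most three choices for $|D|$. Each choice determines the cells of $s$ and $t$, hence $D$, and leaves at most two choices for $J_l$.

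We now count the pairs $(p,p')$. Suppose that $i(p)\ge i(p')$. Then $p'$ is a leader of order $i(p)$. Since $i\ge i(p)$, we also have $0<p'-p<2\cdot2^{-i(p)}/\epsilon$. Given $p$, there are thus at most $2/\epsilon+1$ choices for $p'$. The case $i(p')\ge i(p)$ is the same with the roles exchanged. The number of pairs is at most $2(n+1)(2/\epsilon+1)$. ∎

For fixed points, Lemmas 4 and 5 and the ordinary union bound give
$$P(W_n^*\ge x)\le\sum_{l\ge0}C4^lx^2n\,\bar\Phi(\gamma_l)\le Cn\,xe^{-x^2/2}.$$
All parts of Theorem 1 are now proved.

We turn to the algorithm of Section 2, beginning with its cost.

**Lemma 6.** *Almost surely, for all large $k$, stage $k$ is complete after $2k$ evaluations.*

*Proof.* The number of evaluations in stage $k$ is at most
$$T_k=1+\sum_{j\ge0}2^j\,\#\{\text{steep dyadic intervals of depth }j\text{ in }Q_k\}.$$
By independence of increments and scaling, the $T_k$ are independent and identically distributed. Moreover,
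$$ET_k=1+\sum_{j\ge0}4^j\bar\Phi(b_j)\le1+\frac12\sum_{j\ge0}4^j\exp(-2^{j+1})<2.$$
The claim follows from the strong law of large numbers. ∎

For each dyadic interval $I=[a,b]$ of depth $m=m_k$ in $Q_k$, consider the intervals
$$J=[a+i\tau,\ b-i'\tau],\qquad0\le i,i'<2^{m-2},\qquad\tau=2^{-m}|I|.$$
We call all of them *2-targets*, those with $i=0$ *1-targets*, and those with $i=i'=0$ *0-targets*. Let $Q_k=I_0\supset I_1\supset\cdots\supset I_m=I$ be the chain of dyadic intervals leading to $I$. Define
$$E_J=\{X(J)\ge x,\text{ and }I_0,\ldots,I_m\text{ are all steep}\}.$$
Let $E_k^d(x)$ be the union of the events $E_J$ over all $d$-targets in $Q_k$. These events are independent for different $k$, since they depend only on increments within $Q_k$.

On $E_J$ the algorithm forms $I$ and applies step 3 to it. It therefore evaluates $f$ at both endpoints of $J$. Furthermore, the sweep version forms every 1-target in $I$ as a subinterval. Hence, once stage $k$ is complete,

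- $E_k^0(x)$ implies $W_n\ge x$ for both versions;
- $E_k^1(x)$ implies $W_n\ge x$ for the sweep version;
- $E_k^2(x)$ implies $W_n^*\ge x$ for both versions.

For each entry in the last two columns of the table we accordingly use $d$-targets, where $\kappa=2d+1$. The next estimate uses the double sum method of Pickands (1969).

**Lemma 7.** *If $x^2\ge\log k\ge128$ and $d\in\{0,1,2\}$, then*
$$P\big(E_k^d(x)\big)\ge c\,(\log k)^{d+1}\,\bar\Phi(x).$$

*Proof.* The assumptions give $x^2\ge32\cdot2^m$ and $2^m>(\log k)/64$. The number of $d$-targets is $\nu=2^{m+d(m-2)}$. It suffices to prove the lower bound $\nu\bar\Phi(x)/2$.

Fix a target $J$. Since $|J|\ge|I|/2$, the correlation $\rho_j$ of $X(J)$ and $X(I_j)$ satisfies
$$\rho_jx\ge2^{-(m-j+1)/2}\,2^{(m+5)/2}=2b_j.$$
The variable $X(I_j)-\rho_jX(J)$ is centered normal with variance at most 1, and is independent of $X(J)$. Therefore
$$P(E_J)\ge\bar\Phi(x)\Big(1-\sum_{j\ge0}\bar\Phi(b_j)\Big)\ge\frac34\bar\Phi(x).\tag{8}$$

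Let $J'$ be another target in the same $I$, and suppose that the symmetric difference of $J$ and $J'$ has length $w\tau$. For each integer $w\ge1$ there are at most $4w$ such $J'$. On the symmetric difference $|u_J-u_{J'}|\ge|I|^{-1/2}$. So the correlation $\rho$ of $X(J)$ and $X(J')$ satisfies
$$1-\rho=\tfrac12\|u_J-u_{J'}\|^2\ge w2^{-m-1}.$$
Considering the sum $X(J)+X(J')$, we get
$$P(E_J\cap E_{J'})\le\bar\Phi\Big(x\sqrt{2/(1+\rho)}\Big)\le\bar\Phi(x)e^{-x^2(1-\rho)/4}\le\bar\Phi(x)e^{-4w}.$$

If $J'$ lies in a different interval of depth $m$, then $X(J)$ and $X(J')$ are independent, and $P(E_J\cap E_{J'})\le\bar\Phi(x)^2$. Since $\nu\le8^m$,
$$\sum_{J'\ne J}P(E_J\cap E_{J'})\le\bar\Phi(x)\Big(\sum_{w\ge1}4we^{-4w}+8^me^{-16\cdot2^m}\Big)\le\frac12\bar\Phi(x).\tag{9}$$
By (8), (9) and Bonferroni's inequality, $P(E_k^d(x))\ge\nu\bar\Phi(x)(3/4-1/4)$. ∎

*Proof of Theorem 2.* Write $L_n=2\log n+\kappa\log\log n$ and fix $z>0$. Theorem 1 gives
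$$\limsup_{n\to\infty}P(Y_n^2\ge L_n+z)\le Ce^{-z/2}.$$

For the lower bound, first take an entry in the last two columns, and let $x^2=L_n-z$. For large $n$, Lemma 7 gives
$$\sum_{n/4<k\le n/2}P\big(E_k^d(x)\big)\ge c\,n(\log n)^{d+1}x^{-1}e^{-x^2/2}\ge c\,e^{z/2}.$$
By Lemma 6, these stages are complete at time $n$ with probability tending to 1. By independence,
$$\limsup_{n\to\infty}P(Y_n^2<L_n-z)\le\exp(-ce^{z/2}).$$
Both bounds tend to 0 as $z\to\infty$.

For the nonadaptive sequence, let $n'$ be the power of 2 with $n/2<n'\le n$. The first $n'$ points are equally spaced. The square of the maximum of $n'$ independent standard normal variables is $2\log n-\log\log n+O_P(1)$. The square of their largest normalized consecutive sum is $2\log n+\log\log n+O_P(1)$, by Siegmund and Venkatraman (1995); see Kabluchko (2007, Theorem 1.3). These are the required lower bounds for $W_n^2$ and $(W_n^*)^2$. ∎

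*Proof of Theorem 3.* Put $\varphi(x)=x^\kappa e^{-x^2/2}$, which is decreasing for $x^2\ge\kappa$. Suppose that $\sum\varphi(x_n)<\infty$. Then $x_n\to\infty$, and $\sum_j2^j\varphi(x_{2^j})<\infty$ by Cauchy condensation. Since $Y_n$ is nondecreasing, Theorem 1 gives
$$P\big(Y_n\ge x_n\text{ for some }2^j\le n\le2^{j+1}\big)\le P\big(Y_{2^{j+1}}\ge x_{2^j}\big)\le C2^j\varphi(x_{2^j}).$$
The first assertion follows from the Borel–Cantelli lemma.

Now suppose that $\sum\varphi(x_n)=\infty$, and set $y_k=\max(x_{2k},\sqrt{\log k})$. The sequence $\varphi(y_k)$ is eventually nonincreasing, and we claim that its sum diverges. If $y_k=\sqrt{\log k}$ infinitely often, then $k\varphi(y_k)$ is unbounded, which implies the claim. Otherwise $y_k=x_{2k}$ for all large $k$, and the claim follows by monotonicity.

The terms with $y_k^2>4\log k$ have a finite sum. For the remaining large $k$, Lemma 7 gives $P(E_k^d(y_k))\ge c\,\varphi(y_k)$. By the second Borel–Cantelli lemma, almost surely infinitely many of the events $E_k^d(y_k)$ occur. By Lemma 6, $Y_{2k}\ge y_k\ge x_{2k}$ infinitely often. ∎

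*Proof of Theorem 4.* The upper bound follows from Theorem 3 with $x_n^2=1+(2+\epsilon)\log n$ and arbitrary $\epsilon>0$. In (2) we have $X(J')^2+X(J'')^2\ge Z_k^2$. Hence
$$W_n\ge\frac1{\sqrt2}\max_{k\le n}|Z_k|.$$
Almost surely $\max_{k\le n}|Z_k|\sim\sqrt{2\log n}$, which gives the lower bound.

The sequence $1,\frac12,\frac14,\frac34,\ldots$ is a bisection algorithm. For it,
$$P(W_{2^j}<x)\le\exp\big(-2^j\bar\Phi(x)\big).$$
This is summable in $j$ when $x^2=(2-\epsilon)\log2^j$ with $0<\epsilon<2$. So the limit for this algorithm is $\sqrt2$.

Finally, consider the algorithm that always bisects a subinterval with the smallest value of $|X(J)|$. Let $a_k=\min_{J\in\mathcal P_k}|X(J)|$. By (2), both subintervals $J$ formed at step $k+1$ satisfy
$$a_{k+1}\le|X(J)|\le\frac{a_k+|Z_{k+1}|}{\sqrt2}.\tag{10}$$
Summing (10) and using the strong law, we get almost surely
$$\limsup_{n\to\infty}\frac1n\sum_{k\le n}a_k\le\frac{E|Z_1|}{\sqrt2-1}<3.$$
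Thus the number $N_k$ of subintervals $J\in\mathcal P_k$ with $|X(J)|\le3$ is positive infinitely often.

While $N_k>0$, (10) shows that it increases by one if $|Z_{k+1}|\le1$, and otherwise it decreases by at most one. Since $P(|Z_1|\le1)>1/2$, it dominates a random walk with positive drift until it returns to zero. So each time $N_k$ becomes positive, it stays positive forever with conditional probability at least $c$. It follows that almost surely $a_k\le3$ for all large $k$. Then (10) gives
$$W_n\le\frac1{\sqrt2}\max_{k\le n}|Z_k|+O(1)$$
almost surely, and the limit for this algorithm is 1. ∎
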